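# THE EXACT PRICE OF DIFFERENTIATING AN ADAPTIVE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A density $f$ on the real line is bounded by $M$, and its $r$th derivative has $L_t$ norm at most $L$ on every unit interval. Here $1<t<\infty$, and the integer $r\le R$ is unknown. Risk is mean squared error, uniformly on the line. Consider all estimators $\hat f$ that are rate optimal when $r=R$. For $M$ below a threshold depending on $L$ and $R$, we find the exact trade-off between the risk constants of $\hat f$ for $r<R$ and the rate of $\hat f^{(p)}$ for $r=R$. Every estimator with the best adaptive constants has derivatives that miss the optimal rate by a power of $n$. For $t=2$, a rate optimal first derivative costs exactly a doubling of $\log n$ in the risk of $\hat f$. We also show that no estimator attains the adaptive rate for all derivatives, all $r$ and all $L$ at once.

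*Key words and phrases.* Derivatives of a density, adaptive estimation, uniform mean squared error, exact constants.

## 1. Introduction

Bhattacharya (1967) and Schuster (1969) estimated $f^{(p)}$ by differentiating an estimator of $f$. Singh (1977) doubted that this is the best method. He estimated $f^{(p)}$ directly and bounded the mean squared error uniformly on the line, assuming only that $f$ is bounded and $f^{(r)}\in L_t$. His comparison was between particular estimators. The question behind it concerns all of them: can a best estimator of $f$ have a derivative that estimates $f'$ well?

For integrated squared error the answer is yes (Efromovich (1998)). We show that for Singh's criterion, with $r$ unknown, the answer is no, and we determine what must be given up. Theorem 3.1 is a lower bound for arbitrary estimators, valid when $M$ is below a threshold. Theorem 3.2 gives one estimator that attains it for all $r<R$ simultaneously.

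The case $t=2$ shows the size of the effect. If $\hat f$ has the best adaptive constants for $r<R$, then the maximal risk of $\hat f'$ on the smoothest class *tends to infinity*, although the rate $n^{-1+3/(2R)}$ is available there. Restoring that rate multiplies the best possible risk of $\hat f$ on the $r$th class by exactly $2^{1-1/(2r)}$.

Throughout, $X_1,\dots,X_n$ are independent with density $f$. The numbers $1<t<\infty$ and $L,M>0$, and the integers $1\le p<R$, are fixed. Let $\mathcal F_r$ be the class of densities $f\le M$ for which $f^{(r-1)}$ is locally absolutely continuous and
$$\int_x^{x+1}|f^{(r)}|^t\le L^t\qquad\text{for all }x .$$
Put
$$s_r=r-1/t,\qquad v_r=(2s_r+1)^{-1},\qquad \Delta_r=v_r-v_R .$$
An estimator is a sequence of jointly measurable functions $\hat f(x;X_1,\dots,X_n)$ that are $p$ times continuously differentiable in $x$. Its risks are
$$\mathcal R_j(\hat f,r)=\sup_{f\in\mathcal F_r}\sup_x E\big(\hat f^{(j)}(x)-f^{(j)}(x)\big)^2 .$$
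The letter $C$ denotes constants that do not depend on $n$, $f$ or $x$.

## 2. Known results

The following three results give the background. They are not used in the proofs.

**THEOREM 2.1** (Singh (1977), Corollary 3.3.2). *Let $f$ be bounded, $\int|f^{(r)}|^t<\infty$ and $j<r$. A kernel estimator of $f^{(j)}$ with bandwidth $n^{-v_r}$ has mean squared error $O(n^{-1+(2j+1)v_r})$, uniformly on the line.*

Singh's proof integrates $f^{(r)}$ only over short intervals, so it covers $\mathcal F_r$. The rate is minimax; see Wahba (1975) and Donoho and Liu (1991).

**THEOREM 2.2** (Efromovich (1998)). *Under integrated squared error over a Sobolev ellipsoid, there is a data-driven estimator which, together with its derivatives, attains the exact asymptotic minimax constants.*

**THEOREM 2.3** (Lepski (1990), Brown and Low (1996)). *In estimation at a point over two classes of different smoothness, an estimator with the minimax rate on the smoother class has, on the rougher class, at best the minimax rate with $n/\log n$ in place of $n$. This adaptive rate is attainable.*

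Exact adaptive constants were found by Lepski and Spokoiny (1997) and Tsybakov (1998) in white noise, by Butucea (2001) for densities, and by Klemelä and Tsybakov (2001) for linear functionals. These papers treat one functional at a time.

Cai (2002) obtained the adaptive pointwise rate for a derivative by wavelet thresholding. For such problems, Abramovich and Silverman (1998) raise the squared threshold by a factor that equals $2p+1$ for the $p$th derivative. Closest in spirit to the present paper is the trade-off between local and global risks of Cai, Low and Zhao (2007).

The results below concern a constraint absent from this work: the estimates of $f$ and $f^{(p)}$ must come from one function, at every $x$. Without a requirement on the derivative, our constant has the familiar form. With it, a second extremal problem appears.

## 3. Estimators of $f$ and their derivatives, results and rates of convergence

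Taylor's formula and the equivalence of norms on polynomials give, on any unit interval $I$,
$$\sup_I|G^{(l)}|\le C\big(\|G\|_{L_2(I)}+\|G^{(k)}\|_{L_1(I)}\big),\qquad 0\le l<k. \tag{3.1}$$
In particular, the derivatives of order less than $r$ are uniformly bounded on $\mathcal F_r$.

We drop the subscript $r$ when it is fixed. Let $\kappa_r$ and $\tilde\kappa_r$ be the least constants such that, for all $G$, $x$ and $x'$,
$$|G(x)|\le\kappa\|G\|_2^{1-v}\|G^{(r)}\|_t^{v},\qquad \tfrac12|G(x)-G(x')|\le\tilde\kappa\|G\|_2^{1-v}\|G^{(r)}\|_t^{v}. \tag{3.2}$$
They are finite by (3.1) and scaling, and $0<\tilde\kappa\le\kappa$. For $r<R$ define $h_r$ and $\psi_r$ by
$$\psi=Lh^{s},\qquad \psi^2h=2M(\log n)/n . \tag{3.3}$$
Thus $\psi^2=L^{2v}(2M\log n/n)^{1-v}$ and $h=n^{-v+o(1)}$.

A parameter $\theta\in[0,\infty]$ will be the power of $n$ that $\hat f^{(p)}$ is allowed to lose. Put $b_r=\max\{\Delta_r-\theta/(2p),0\}$ and
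$$\Gamma_r(\theta)=\max\big\{\kappa^2(\Delta+b)^{1-v},\ \tilde\kappa^2(\Delta+2pb)^{1-v}\big\}. \tag{3.4}$$

**THEOREM 3.1.** *There is $M_0=M_0(L,R)>0$ with the following property. If $M\le M_0$ and*
$$\mathcal R_0(\hat f,R)\le n^{-1+v_R+o(1)},\qquad \mathcal R_p(\hat f,R)\le n^{-1+(2p+1)v_R+\theta+o(1)}, \tag{3.5}$$
*then for every $r<R$,*
$$\liminf\ \psi_r^{-2}\,\mathcal R_0(\hat f,r)\ge\Gamma_r(\theta).$$
*For $\theta=\infty$ the second condition in (3.5) is void. The statement also holds along any subsequence.*

PROOF. Fix a smooth compactly supported density $\phi\le1$ that equals $1$ on $[-\frac14,\frac14]$. Choose $M_0\le\frac18$ with $M_0^{r+1}\|\phi^{(r)}\|_\infty\le L$ for all $r\le R$. For $M'<M$, the density $f_0(x)=M'\phi(M'x)$ lies in all the classes and equals $M'$ on $[-2,2]$.

Call $G$ a *bump* if it is smooth and compactly supported, $\int G=0$, and $\|G^{(r)}\|_t\le1$. Over bumps with $\|G\|_2^2\le a$, the suprema of $G(0)$ and of $\frac12(G(x)-G(x'))$ are $\kappa a^{(1-v)/2}$ and $\tilde\kappa a^{(1-v)/2}$.

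To see this, rescale a nearly extremal function in (3.2) and mollify it. All its derivatives are then in $L_2\cap L_\infty$. Multiplying by a cutoff of width $T$ raises $\|G^{(r)}\|_t$ by at most $O(T^{-1/2})$, by Leibniz's rule and Hölder's inequality. Subtracting a much wider smooth function with the same integral changes the norms and values arbitrarily little. A final multiplication by a constant close to $1$ restores the constraints.

For a bump $G$, put $f_z=f_0+\psi G(\cdot/h-z)$. If $hz\to0$, then $f_z\in\mathcal F_r$ for large $n$. Write $P_z$ for its sampling law, and $P_*$, $E_*$ for the law and expectation under $f_0$.

Suppose that $\mathcal R_0(\hat f,r)\le\Gamma\psi^2$ along a subsequence, and put $e(x)=(\hat f(hx)-M')/\psi$. For $|hx|\le1$,
$$E_z\big(e(x)-G(x-z)\big)^2\le\Gamma,\qquad E_*e(x)^2\le n^{-\Delta+o(1)} . \tag{3.6}$$
If $b>0$, then (3.5) also gives
$$E_*e^{(p)}(x)^2\le n^{-\Delta-2pb+o(1)} . \tag{3.7}$$

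*Step 1: change of measure.* Let $\|G\|_2^2\le a$ and $a'>aM/M'$. Take $N$ points $z$ for which the perturbations have disjoint supports. We claim that if an event $H$ has $P_z(H)\ge\alpha>0$ for each of them, then for large $n$
$$P_*(H)\ge c_\alpha\min(1,Nn^{-a'}). \tag{3.8}$$

Let $\Lambda_z=dP_z/dP_*$. By (3.3), under $P_z$ the variable $\log\Lambda_z$ has mean at most $(aM/M'+o(1))\log n$ and variance $O(\log n)$. Hence $P_z(\Lambda_z>n^{a'})\to0$. For $z'\ne z$ we have $E_z\Lambda_{z'}=1$, because the perturbations have integral zero and disjoint supports.

By Markov's inequality, the average $\bar\Lambda$ of the $\Lambda_z$ therefore exceeds $n^{a'}/N+4/\alpha$ with $P_z$-probability at most $\alpha/2$. The mixture of the $P_z$ has density $\bar\Lambda$ with respect to $P_*$. It gives probability at least $\alpha/2$ to $H\cap\{\bar\Lambda\le n^{a'}/N+4/\alpha\}$. This proves (3.8).

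*Step 2: the second term of (3.4).* Suppose that $\frac12(G(x)-G(x'))>\Gamma^{1/2}$. By (3.6) and Markov's inequality, there are $\alpha,d,Q>0$, independent of $T\ge1$, such that
$$H=\Big\{e(x)-e(x')\ge2d,\quad \frac1{2T}\int_{-T}^Te^2\le Q^2\Big\}$$
has probability at least $\alpha$ under $f_z$ with $z=0$, for large $n$.

Take $T\ge|x|+|x'|$. Let $q$ be the Taylor polynomial of $e$ at $0$ of degree $p-1$, and let $S=\sup_{[-T,T]}|e-q|$. On $H$,
$$2d\le2S+|q(x)-q(x')|\le2S+C_p|x-x'|T^{-1}(Q+S).$$
For a large fixed $T$ this forces $S\ge d/3$. Since $S\le C_T\|e^{(p)}\|_{L_2[-T,T]}$, (3.8) with $N=1$ gives
$$E_*\int_{-T}^T(e^{(p)})^2\ge c\,n^{-a'} . \tag{3.9}$$
If $b>0$, comparison with (3.7) shows that $a'\ge\Delta+2pb$. So no such bump exists when $a<(M'/M)(\Delta+2pb)$. Letting $M'\uparrow M$ gives $\Gamma\ge\tilde\kappa^2(\Delta+2pb)^{1-v}$. If $b=0$, this term is dominated by the first.

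*Step 3: the first term of (3.4).* Suppose that $G(0)>\Gamma^{1/2}$. Take $N=\lceil n^b\rceil$ equally spaced points $z$, starting at $0$, in an interval $I$ of length $\ell\asymp n^b$, far enough apart for Step 1. Since $b<v$, we have $h\ell\to0$. By (3.6), for some $d>0$ the event $H=\{\max_z|e(z)|\ge d\}$ has $P_z$-probability bounded away from zero.

If $b>0$, a rescaling of (3.1), together with (3.6) and (3.7), gives
$$E_*\sup_Ie^2\le C\,E_*\Big(\ell^{-1}\int_Ie^2+\ell^{2p-1}\int_I(e^{(p)})^2\Big)\le n^{-\Delta+o(1)} .$$
Thus $P_*(H)\le n^{-\Delta+o(1)}$. If $b=0$, then $N=1$ and the same bound follows from (3.6). Now (3.8) gives $a'\ge\Delta+b$. As in Step 2, $\Gamma\ge\kappa^2(\Delta+b)^{1-v}$. □

The two terms of (3.4) suggest the estimator. A small peak in the data may be noise, and following it closely damages the derivative. One can instead raise the estimate on a plateau about $n^b$ times as wide as the peak. This reduces the slope, but exposes more points to each false alarm, which accounts for the first term. A plateau cannot serve a peak and a nearby trough at once, which accounts for the second.

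**The kernel estimators.** Let $K_0$ be a smooth even density supported in $[-\frac1{2R},\frac1{2R}]$, and put
$$K=\sum_{i=1}^R(-1)^{i-1}\binom Ri K_0^{*2i}.$$
Its Fourier transform is $1-(1-\hat K_0^2)^R\in[0,1]$. So $K$ integrates to one, its moments of orders $1,\dots,R$ vanish, and convolution with $K_\delta=\delta^{-1}K(\cdot/\delta)$ is a contraction of $L_2$.

As in Singh's bias bound, Taylor's formula and Hölder's inequality give, for $f\in\mathcal F_r$ and $\beta\le\frac12$,
$$|(K_\beta*f-f)^{(j)}|\le CL\beta^{s_r-j}\quad(j<r),\qquad |(K_\beta*f)^{(R)}|\le CL\beta^{s_r-R}. \tag{3.10}$$

Put $h_R=n^{-v_R}$ and $\delta_R=1$, and define $\psi_R$ by the second equation of (3.3). For $r\le R$ let
$$u_r(x)=n^{-1}\sum_{i=1}^nK_{\delta_rh_r}(x-X_i),\qquad \xi_r(x)=(u_r-Eu_r)(h_rx)/\psi_r .$$
The constants $\delta_r\le1$ for $r<R$ are chosen below. Note that $h_r=o(h_{r+1})$, $\psi_{r+1}=o(\psi_r)$ and $h_r^{s_r}\le C\psi_r$.

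**LEMMA 3.1.** *There is $D=D(\delta,R)$ such that, for each $a>0$,*
$$P\big(\|\xi\|_{L_2(W)}>a^{1/2}+o(1)\big)\le n^{-a},\qquad P\big(\max_{j\le R}\sup_I|\xi^{(j)}|>Da^{1/2}+o(1)\big)\le Cn^{-a}.$$
*The bounds are uniform over densities $f\le M$, sets $W$ of bounded measure, and unit intervals $I$.*

PROOF. We use the inequality of Bousquet (2002). Let $V$ be a countable supremum of sums of i.i.d. centred variables bounded by $\beta$, each sum having variance at most $\sigma^2$. Then
$$P\big(V>EV+\{2x(\sigma^2+2\beta EV)\}^{1/2}+\beta x/3\big)\le e^{-x}.$$
The norm $\|\xi\|_{L_2(W)}$ is the supremum, over a countable dense set of $\varphi$ in the unit ball of $L_2(W)$, of the centred sums of $(n\psi h)^{-1}(K_\delta*\varphi)(X_i/h)$. By (3.3) we may take $\sigma^2=1/(2\log n)$ and $\beta=O(\psi/\log n)$. Also $EV=O((\log n)^{-1/2})$. Taking $x=a\log n$ gives the first bound.

The same argument applies to $\xi^{(j)}$, $j\le R+1$, with the factor $\|K_\delta^{(j)}\|_1$. Then (3.1) gives the second bound. □

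Write $W_x=[x-T,x+T]$.

**LEMMA 3.2.** *Let $A,\tau>0$. The following holds for all large $T$ and all $\eta>0$ that are small enough in terms of $T$. Let $W=W_x\cup W_{x'}$, where $x=x'$ is allowed. Suppose that*
$$\|\zeta\|^2_{L_2(W)}\le a\le A,\qquad |\zeta-G|\le2\eta\ \text{ on }W,\qquad \|G^{(r)}\|_{L_t(W)}\le1+\eta .$$
*Then $|\zeta(x)|\le\kappa a^{(1-v)/2}+\tau$ and $\frac12|\zeta(x)-\zeta(x')|\le\tilde\kappa a^{(1-v)/2}+\tau$.*

PROOF. We have $\|G\|_{L_2(W)}\le a^{1/2}+4\eta T^{1/2}$, and we take $4\eta T^{1/2}\le1$. Summing (3.1) over $O(T)$ unit intervals gives $\|G^{(l)}\|_{L_t(W)}\le CT^{1/2}$ for $l<r$, with $C$ independent of $T$.

Choose a smooth $\chi$, supported in $W$, with $0\le\chi\le1$, $\chi(x)=\chi(x')=1$ and $|\chi^{(i)}|\le CT^{-i}$. Then $\|(\chi G)^{(r)}\|_t\le1+\eta+CT^{-1/2}$. Apply (3.2) to $\chi G$. □

**The estimator.** Fix $\theta<\infty$ and a small $\tau>0$, and put $A=2R+6$. For each $r<R$ choose the following constants, in this order.

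1. Put $w_0=\Gamma_r(\theta)^{1/2}+4\tau$. Choose $\sigma\in(0,1)$ so that adding $2\sigma$ to both $\Delta+b$ and $\Delta+2pb$ in (3.4) raises $\Gamma_r(\theta)^{1/2}$ by at most $\tau$.
2. Choose $T$ as in Lemma 3.2, and so large that $|q(x)|\le\tau$ for every polynomial $q$ of degree less than $r$ with $\|q\|_{L_2(W_x)}\le2A^{1/2}$.
3. Choose $\eta\le\tau$ as in Lemma 3.2, with $\eta(2T)^{1/2}\le\gamma$, where $\gamma=(b+\Delta/2)^{1/2}-(b+\Delta/4)^{1/2}$.
4. Choose $\delta$ so that $|Eu_r-f|\le\eta\psi/2$ for all $f\in\mathcal F_r$. This is possible by (3.10).

Let $B$ exce all the $w_0$ and all the numbers $DA^{1/2}+1$, $r\le R$. Put $w_1=2B+2$.

Start with $\hat f_R=u_R$. Given $\hat f_{r+1}$, define
$$U(x)=u_r(hx)/\psi,\qquad y(x)=(u_r-\hat f_{r+1})(hx)/\psi,$$
and let $m$ be the integer with $2^m\le n^b<2^{m+1}$. In the next definitions points range over the rationals, which makes the estimator measurable.

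A point $x$ is *marked* if the $L_2(W_x)$ distance from $U$ to the polynomials of degree less than $r$ exceeds $(b+\Delta/2)^{1/2}$.

A point $x'$ is *trusted* if the following holds for $x=x'$ and for every marked $x$ with $|x-x'|\le2^{m+1}$: on $W=W_x\cup W_{x'}$ there is a function $G$ with
$$\|G^{(r)}\|_{L_t(W)}\le1,\qquad \sup_W|U-G|<\eta . \tag{3.11}$$
Put $w(x')=w_0$ if $x'$ is trusted, and $w(x')=w_1$ otherwise.

We now draw a slowly varying curve through the band $y\pm w$. The intervals of *level* $k$ are $J_{k,i}=2^k[i-1,i+1]$, for integers $i$. Let $\rho_{k,i}=\rho(2^{-k}\cdot-i)$ be a smooth nonnegative partition of unity subordinate to them.

For $0\le k\le m$, call $J_{k,i}$ *flat* if $\sup(y-w)\le\inf(y+w)$ on it, and let $\lambda_{k,i}$ be the midpoint of these two numbers. At the top level $k=m+1$, call $J_{k,i}$ flat if $|y|\le w$ on it, and put $\lambda_{k,i}=0$. Starting from $g_{-1}=y$, define
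$$g_k=\sum_{i:\,J_{k,i}\text{ flat}}\rho_{k,i}\lambda_{k,i}+\sum_{i:\,J_{k,i}\text{ not flat}}\rho_{k,i}\,g_{k-1},\qquad 0\le k\le m+1 .$$
With $g=g_{m+1}$, put
$$\hat f_r(x)=\hat f_{r+1}(x)+\psi\,g(x/h). \tag{3.12}$$
The estimator is $\hat f=\hat f_1$. It is infinitely differentiable.

Let $k(x)$ be the highest level at which all intervals containing $x$ are flat, with $k(x)=-1$ if there is none.

**LEMMA 3.3.** *We have $|g-y|\le w$ at rational points, and hence $|g-y|\le w_1$ everywhere. If $k(x)=m+1$, then $g=0$ near $x$. For $1\le j\le R$,*
$$|g^{(j)}(x)|\le C2^{-jk(x)}\big(1+\max_{1\le l\le R}|y^{(l)}(x)|\big), \tag{3.13}$$
$$|(g-y)^{(j)}(x)|\le C\big(1+\sup_{|x'-x|\le1}|y^{(R)}(x')|\big). \tag{3.14}$$

PROOF. The first assertion holds for every $g_k$, by induction and convexity. The second is immediate.

For (3.13), put $D_k=w_1+\max_{1\le j\le R}2^{jk(x)}|g_k^{(j)}(x)|$. Since $\sum_i\rho_{k,i}^{(j)}=0$, we may subtract $y(x)$ from the undifferentiated factors in Leibniz's rule. These factors are then bounded by $w_1$. This gives $D_{k(x)}\le C$ if $k(x)\ge0$, while $D_{-1}\le w_1+\max_l|y^{(l)}(x)|$. For $k>k(x)$ it gives
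$$|g_k^{(j)}(x)|\le|g_{k-1}^{(j)}(x)|+C\sum_{l=1}^{j-1}2^{-k(j-l)}|g_{k-1}^{(l)}(x)|+C2^{-kj}w_1 .$$
Hence $D_k\le(1+C2^{k(x)-k})D_{k-1}$. The product of these factors is bounded, which proves (3.13).

If $x$ lies in no flat interval, then $g=y$ near $x$ and (3.14) is trivial. Otherwise $y$ is within $w_1$ of a constant on a unit interval containing $x$. Then (3.1) bounds each $|y^{(l)}(x)|$, $1\le l\le R$, by the right side of (3.14), and (3.13) finishes the proof. □

**THEOREM 3.2.** *Let $M>0$, $0\le\theta<\infty$ and $\varepsilon>0$. For small enough $\tau$, the estimator (3.12) satisfies*
$$\mathcal R_j(\hat f,R)=O\big(n^{-1+(2j+1)v_R+j\theta/p}\big),\qquad 0\le j\le p, \tag{3.15}$$
*and*
$$\limsup\ \psi_r^{-2}\,\mathcal R_0(\hat f,r)\le\Gamma_r(\theta)+\varepsilon\qquad\text{for all }r<R. \tag{3.16}$$
*If $\theta=0$, its derivatives also attain the adaptive rates:*
$$\mathcal R_j(\hat f,r)=O\big((\log n/n)^{1-(2j+1)v_r}\big),\qquad j\le p,\quad j<r<R. \tag{3.17}$$

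PROOF. Fix $r^*\le R$, $f\in\mathcal F_{r^*}$ and a point $x_0$. All bounds below are uniform in $f$ and $x_0$. By continuity and Fatou's lemma, we may assume that $x_0/h_{r^*}$ is rational. At stage $r$, write $F(x)=f(hx)/\psi$.

*Step 1: a good event.* Let $\Omega$ be the event that, for all $r\le R$ and $|h_rx-x_0|\le2$, we have $\max_{j\le R}|\xi_r^{(j)}(x)|\le B$, and also $\|\xi_r\|^2_{L_2(W_x)}\le A$ if $r<R$. Lemma 3.1 with $a=A-1$, applied to $O(n)$ intervals, gives $P(\Omega^c)=O(n^{-2R-4})$.

In the original scale, Lemma 3.3 says that for $0\le j\le R$,
$$|(\hat f_r-u_r)^{(j)}(z)|\le C\psi_rh_r^{-j}+Ch_r^{R-j}\sup_{|z'-z|\le h_r}|(u_r-\hat f_{r+1})^{(R)}(z')| . \tag{3.18}$$
We always have $|u_r^{(j)}|\le Ch_r^{-j-1}$. Downward induction in (3.18) gives $|\hat f_r^{(j)}|\le Ch_r^{-j-1}\le Cn^{R+1}$. So $\Omega^c$ contributes $O(n^{-2})$ to each risk and may be ignored.

Let $\bar r=\min(r,r^*)$. Then $f\in\mathcal F_{\bar r}$, possibly with a larger $L$. On $\Omega$, (3.10) gives $|u_r^{(R)}|\le C\psi_{\bar r}h_{\bar r}^{-R}$ within distance $2$ of $x_0$. Downward induction in (3.18) gives the same bound for $\hat f_r^{(R)}$ within distance $2-o(1)$. Hence, on $\Omega$, at every stage $r\le\min(r^*,R-1)$,
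$$|y^{(R)}(x)|\le C\quad\text{for }|hx-x_0|\le1,\qquad |(\hat f_r-u_r)^{(j)}(x_0)|\le C\psi h^{-j}. \tag{3.19}$$

*Step 2: the stage $r=r^*<R$.* We show that $x'=x_0/h$ is trusted with probability tending to one. Let $I$ be the union of the windows $W_x$ with $|x-x'|\le2^{m+1}$. Since $h|I|\to0$, we have $\|F^{(r)}\|_{L_t(I)}\le1$.

By Lemma 3.1, all these windows satisfy $\|\xi\|^2_{L_2(W_x)}\le b+\Delta/4$, except with probability $O(2^mn^{-b-\Delta/8})=o(1)$. On this event, if $x$ is marked, then $F$ is at $L_2(W_x)$ distance at least $\gamma/2$ from the polynomials of degree less than $r$. Taylor's formula then gives $\|F^{(r)}\|_{L_t(W_x)}\ge c$, for a constant $c>0$.

At most $c^{-t}$ disjoint windows in $I$ can have this last property. So all windows that have it, together with $W_{x'}$, are covered by a bounded number of nonrandom intervals of length $6T$. By Lemma 3.1, $|\xi|<\eta/4$ on these intervals with probability tending to one. Then $G=F$ satisfies (3.11) in every case required, and $x'$ is trusted.

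We have $|\hat f_r(x_0)-f(x_0)|\le\psi\{w(x')+\eta/2+|\xi(x')|\}$. Since $w\le w_1$ and $E\xi(x')^2\to0$,
$$E\big(\hat f_r(x_0)-f(x_0)\big)^2\le\psi^2\big(\Gamma_r(\theta)^{1/2}+5\tau+o(1)\big)^2 . \tag{3.20}$$

*Step 3: the stages $r<r^*$.* We show that these stages rarely change the estimate. Work on $\Omega$, with $|hx-x_0|\le1$.

By (3.10), and because $|\hat f_{r+1}-u_{r+1}|\le w_1\psi_{r+1}$,
$$U-F=\xi+o(1),\qquad y=\xi+o(1).$$
Thus $|y|\le B+1$. By (3.19) and (3.1), all derivatives of $y$ up to order $R$ are bounded at $x_0/h$.

Since $f^{(r)}$ is bounded, $F^{(r)}=O(h^{1/t})=o(1)$. So $F$ is within $o(1)$ of a polynomial of degree less than $r$ on each window. Moreover, whenever $G$ satisfies (3.11), Lemma 3.2 applies to $\zeta=\xi$ with $G-F$ in place of $G$.

Let $x,x'$ be trusted points with $|x-x'|\le2^{m+1}$. For large $n$ we have three implications.

(a) *If $|y(x)|>w_0$, then $\|\xi\|^2_{L_2(W_x)}>\Delta+b+2\sigma$.* Otherwise Lemma 3.2 gives $|\xi(x)|\le w_0-2\tau$.

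(b) *If $|y(x)|>w_0$, then $x$ is marked.* Otherwise $\|\xi-q\|^2_{L_2(W_x)}\le\Delta+b$ for some polynomial $q$ of degree less than $r$. Lemma 3.2 gives $|(\xi-q)(x)|\le w_0-3\tau$. Also $\|q\|_{L_2(W_x)}\le2A^{1/2}$, so $|q(x)|\le\tau$. Again $|\xi(x)|\le w_0-2\tau$.

(c) *If $|y(x)-y(x')|>2w_0$, then $\|\xi\|^2_{L_2(W_x\cup W_{x'})}>\Delta+2pb+2\sigma$.* By (b), one of the two points is marked. The other is trusted, so (3.11) holds on the union of their windows. The second inequality of Lemma 3.2 gives the claim.

Because $|y|\le w_1/2$, an untrusted point never prevents flatness. Each window is contained in an interval of length $2T+2$ with integer centre. Apply Lemma 3.1 to these intervals and to their pairs. From (a) and (c) we get, at $x=x_0/h$,
$$P(\Omega,\ k(x)\le m)\le C2^mn^{-\Delta-b-\sigma}\le Cn^{-\Delta-\sigma},$$
$$P(\Omega,\ k(x)=k)\le C4^kn^{-\Delta-2pb-\sigma},\qquad -1\le k<m .$$
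Lemma 3.3 now gives $E[g(x)^2;\Omega]\le Cn^{-\Delta-\sigma}$. For $1\le j\le p$ it gives
$$E[g^{(j)}(x)^2;\Omega]\le Cn^{-\Delta-\sigma}\Big(4^{-jm}+n^{-2pb}\sum_{k=-1}^{m-1}4^{(1-j)k}\Big)\le C(\log n)\,n^{-\Delta-2jb-\sigma}.$$
Multiply by $\psi^2h^{-2j}$ and use $2j(\Delta-b)\le j\theta/p$. For $0\le j\le p$,
$$E\big[(\hat f_r-\hat f_{r+1})^{(j)}(x_0)^2;\Omega\big]\le n^{-1+(2j+1)v_R+j\theta/p-\sigma+o(1)} . \tag{3.21}$$

*Step 4: conclusion.* Write $\hat f=\hat f_{r^*}+\sum_{r<r^*}(\hat f_r-\hat f_{r+1})$.

If $r^*=R$, the first term is $u_R$. Its $j$th derivative has squared bias and variance $O(n^{-1+(2j+1)v_R})$, so (3.21) gives (3.15).

If $r^*<R$, then (3.20) and (3.21) give (3.16). On $\Omega$, (3.10) and (3.19) give $|(\hat f_{r^*}-f)^{(j)}(x_0)|\le C\psi_{r^*}h_{r^*}^{-j}$ for $j<r^*$. Together with (3.21) for $\theta=0$, this gives (3.17). □

**REMARK 3.2.1.** The estimator $u_R$ does not depend on $\tau$, and (3.21) is of smaller order than (3.15). Letting $\tau\to0$ slowly enough therefore gives an estimator satisfying (3.15), and (3.16) with $\varepsilon=0$. For $M\le M_0$, the numbers $\Gamma_r(\theta)$ are thus the exact optimal constants under (3.5), and they are attained simultaneously.

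In particular, when nothing is asked of the derivative, the exact adaptive constant is $\Gamma_r(\infty)=\kappa_r^2\Delta_r^{1-v_r}$. The following corollaries describe what is lost by differentiation.

**COROLLARY 3.2.1.** *Let $M\le M_0$. Suppose that $\mathcal R_0(\hat f,R)\le n^{-1+v_R+o(1)}$, and that $\limsup\psi_r^{-2}\mathcal R_0(\hat f,r)\le\Gamma_r(\infty)$ for some $r<R$. Then*
$$\mathcal R_p(\hat f,R)\ge n^{2p\Delta_r-o(1)}\cdot n^{-1+(2p+1)v_R}.$$
*The exponent cannot be improved. For $t=2$ and $p\ge r$, this risk tends to infinity.*

PROOF. Otherwise (3.5) holds along a subsequence with some $\theta<2p\Delta_r$. Then $b_r>0$ and $\Gamma_r(\theta)>\Gamma_r(\infty)$, contradicting Theorem 3.1. Remark 3.2.1 with $\theta=2p\Delta_r$ shows that the exponent is attained. For $t=2$ the total exponent is $p/r-1+1/(2R)$. □

**COROLLARY 3.2.2.** *Let $t=2$, $p=1$ and $M\le M_0$. Under (3.5), the smallest attainable risk $\mathcal R_0(\hat f,r)$, $r<R$, is asymptotic to*
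$$\frac{L^{1/r}}{\sin(\pi/2r)}\left\{\mu\,\Big(\frac1r-\frac1R\Big)\frac{M\log n}{(2r-1)\,n}\right\}^{1-1/(2r)},\qquad \mu=1+\frac{b_r}{\Delta_r}.$$
*Thus $\mu=1$ if $\hat f'$ is unrestricted, and $\mu=2$ if $\hat f'$ must be rate optimal on $\mathcal F_R$.*

PROOF. Here $v=1/(2r)$. Put $\lambda=1/(2r-1)$, and let $\|G\|_2,\|G^{(r)}\|_2\le1$. Fourier inversion and the Cauchy–Schwarz inequality give
$$G(x)^2\le\frac{1+\lambda}{2\pi}\int\frac{d\nu}{1+\lambda\nu^{2r}}=\frac{\lambda^{1-v}}{\sin\pi v}.$$
Equality holds at $x=0$ for a $G$ whose transform is proportional to $(1+\lambda\nu^{2r})^{-1}$. So this number is $\kappa^2$ (Taikov (1968)).

For $\frac14(G(x)-G(x'))^2$, the same bound holds with the factor $\frac12\{1-\cos\nu(x-x')\}$ in the integral. The weight decreases in $|\nu|$, so it is a mixture of indicators of symmetric intervals. The average of the cosine over any such interval is at least $\min_u(\sin u)/u>-\frac14$. Hence $\tilde\kappa^2\le\frac58\kappa^2$.

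Since $\Delta+2b\le\frac32(\Delta+b)$, the first term of (3.4) is the larger. □

The factor $2$ here is smaller than the factor $2p+1=3$ suggested by raising the threshold. As $p$ grows, the second term of (3.4) takes over, and the obstruction reaches the rates themselves.

**COROLLARY 3.2.3.** *Let $L$, $M$ and $r$ be arbitrary. There is a smooth compactly supported density $f_0\le M$ with the following property. If an infinitely differentiable estimator satisfies $\mathcal R_0(\hat f,r)=O((\log n/n)^{1-v_r})$, then there is $D<\infty$ such that, for every $p\ge1$ and all large $n$,*
$$\sup_xE_{f_0}\big(\hat f^{(p)}(x)-f_0^{(p)}(x)\big)^2\ge n^{2pv_r-D}.$$
*Hence no estimator has $\mathcal R_j(\hat f,r)=O((\log n/n)^{1-(2j+1)v_r})$ for all $0\le j<r<\infty$ and all $L$. For any sequence $\omega_n\to\infty$, however, one estimator attains all these rates multiplied by $\omega_n$.*

PROOF. Take $f_0$ as in Theorem 3.1, with $M'<M$ so small that $f_0\in\mathcal F_r$ and $f_0$ is constant on $[-2,2]$. Suppose that $\mathcal R_0(\hat f,r)\le\Gamma\psi^2$, and choose a bump with $\frac12(G(x)-G(x'))>\Gamma^{1/2}$. The proof of (3.9) did not use (3.5), and its exponent $a'$ does not depend on $p$. In the original scale, (3.9) gives the bound with $D=a'+1$. The second assertion follows because $f_0$ belongs to a class of every order when $L$ is large enough.

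For the last assertion, apply Theorem 3.2 with $\theta=0$, $p=L=M=k$ and $R=k+1$. Let $k=k(n)\to\infty$ so slowly that the bounds (3.17) hold at sample size $n$ with constants at most $\omega_n$. □

## 4. Some final remarks

Several ingredients are borrowed. Passing successively through the smoothness classes, and the change of measure for a single bump, come from Lepski (1990). Averaging over the position of a bump, and the role of the constant $\kappa$, come from the sup-norm theory of Korostelev (1993) and Donoho (1994). Drawing a regular curve through a band recalls the taut string of Davies and Kovac (2001), and the dyadic gluing is of Whitney type. The trade-off (3.4), and the use of wide plateaus to attain it, appear to be new.

The condition $M\le M_0$ ensures that the classes contain densities that are flat at levels close to $M$. It is needed only for the exact lower bound. The estimator uses $t$, $L$, $M$ and $R$, and adapts to the integer $r$. We have not treated $t=\infty$, or exact adaptation to $L$ and $M$.

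Like the logarithm in Theorem 2.3, the losses found here come from rare errors that mean squared error takes into account. When $r$ is known, one kernel estimator and its derivatives of order less than $r$ attain the minimax rates. Whether one estimator can then attain all the exact minimax constants for Singh's criterion is not settled here.
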